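# AN ELEMENTARY PROOF OF THE DIFFERENTIABILITY OF THE PARAMETER-TO-STATE OPERATOR IN SEISMIC TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type methods for seismic tomography require that elastic waves depend differentiably on the material. We give a short proof of the theorem of Boehm and Ulbrich on higher-order Fréchet differentiability of this dependence. The coefficients are bounded, measurable and constant in time, the density is bounded away from zero, and the initial data vanish. The elastic operator is symmetric, affine in the parameter, and satisfies a uniform Gårding inequality. For sources that are finite sums of real exponentials in time, the state is explicit and smooth in the parameter. One energy estimate and the Weierstrass theorem then give existence and differentiability in a single limit. If the source has $r+1$ integrable time derivatives in the dual of $H^1$ and vanishes at time zero together with the first $r$ of them, the parameter-to-state operator has $r$ bounded continuous derivatives in the energy norm. The proof uses no prior existence theory for evolution equations and no estimate of a Taylor remainder.

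**Key words.** seismic tomography, elastic wave equation, Fréchet differentiability, energy estimate, exponential sums

**AMS subject classifications.** 35L05, 35B30, 35R30, 49J50

## 1. Introduction.

In seismic tomography, the elastic moduli of the subsurface are adjusted until simulated waves match recorded ones. The gradient and the Hessian of the misfit are built from derivatives of the map $m\mapsto u(m)$ that sends the material parameters to the displacement field. The existence of these derivatives is not a direct consequence of the implicit function theorem, because $m$ enters the principal part of a hyperbolic equation. Each differentiation with respect to $m$ costs one derivative in time.

Boehm and Ulbrich [2] base their semismooth Newton method on the following result, which is the main theorem of their analysis [2, Theorem 2.14]. Let $V=H^1(\Omega)^d$ and $H=L^2(\Omega)^d$, and let the source $f\in H^{k+2}(0,T;V^*)$ vanish near $t=0$. Then, on a convex open set of parameters with a uniform Gårding inequality, $m\mapsto u(m)$ is $k$ times Lipschitz continuously Fréchet differentiable with values in $C([0,T];V)\cap C^1([0,T];H)$. Its derivatives solve a recursive family of wave equations.

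Their proof starts from the theory of weak and very weak solutions in [11]. Regularity is then obtained by weak compactness and an induction. Lipschitz continuity and first-order differentiability are proved separately. Three further inductions control the candidate derivatives, their increments and the Taylor remainders.

Differentiability with respect to rough coefficients has also been studied in [13] for second-order systems, in [6] for acoustics, in [10] for the Lamé parameters and in [5] for time-dependent coefficients. The closest higher-order results concern first-order systems. Blazek, Stolk and Symes [1] develop a theory of weak solutions and their regularity, and obtain $C^{k-1}$ dependence for causal sources of class $H^k$ in time and $L^2$ in space. Kirsch and Rieder [7, 8] combine semigroup theory, a regularity theorem and remainder estimates to treat the first two derivatives. All these approaches construct the solution first and differentiate it afterwards.

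We reverse this order. For large real $\lambda$, the response to a source $e^{\lambda t}\varphi$ acting since $t=-\infty$ is
$$e^{\lambda t}\big(A(m)+\lambda^2\rho\big)^{-1}\varphi ,$$
where $A(m)$ is the elastic operator and $\rho$ is the density. This expression is smooth in $m$, so its derivatives only have to be bounded. One induction does this for finite sums of such sources. These sums are polynomials in $e^t$, up to a common factor, and hence they are dense. The limit is taken in a Banach space of differentiable functions of $m$, so it yields the solution, its continuity in time and its differentiability together. Under the hypotheses of [2], we even obtain $k+1$ bounded continuous derivatives.

The ingredients are classical. The energy identity, the integration by parts in the source term and the use of time integration for uniqueness belong to the energy method, see [11]. The construction of solutions from an a priori estimate and a dense set of data is familiar from [4] and, with exponential weights in time, from [12]. The exchange of time derivatives for parameter derivatives appears in [1, 2, 13]. Exponential sums serve here as an elementary substitute for the Laplace transform, which is used for domain derivatives in [9]. Our contribution is to combine these ingredients so that a separate existence theory and all estimates of increments and remainders become unnecessary. We are not aware of an earlier proof of this kind.

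Section 2 contains the complete proof. In section 3 we deduce the differentiability of the cost functional and the convergence of the Moreau-Yosida regularization used in [2].

## 2. Analysis of the elastic wave equation.

### 2.1. Material coefficients and sources.

Let $\Omega\subset\mathbb R^d$ be a bounded domain and $I=(0,T)$. We use the real spaces
$$V=H^1(\Omega)^d,\qquad H=L^2(\Omega)^d,\qquad Z=L^\infty(\Omega)^n,$$
with $V\hookrightarrow H\hookrightarrow V^*$ and duality pairing $\langle\cdot,\cdot\rangle$.

As in [2], the elastic tensor is $\Psi(m)=\overline\Psi+\Phi m$ for $m\in Z$, where $\overline\Psi\in L^\infty(\Omega)^{d^4}$ and $\Phi:\mathbb R^n\to\mathbb R^{d^4}$ is linear. With the strain $\varepsilon(v)=\frac12(\nabla v+\nabla v^T)$, define operators in $\mathcal L(V,V^*)$ by
$$\langle A(m)v,w\rangle=(\Psi(m):\varepsilon(v),\varepsilon(w))_{L^2},\qquad \langle A_\Delta(s)v,w\rangle=((\Phi s):\varepsilon(v),\varepsilon(w))_{L^2}.$$
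Then $A_\Delta$ is linear in $s$, and for some constant $c_\Phi$,
$$A(m+s)=A(m)+A_\Delta(s),\qquad \|A_\Delta(s)\|_{\mathcal L(V,V^*)}\le c_\Phi\|s\|_Z. \tag{2.1}$$

The following hypotheses hold throughout. They are implied by those of [2].

ASSUMPTION 1.

(A1.1) $\rho\in L^\infty(\Omega)$ and $\rho\ge\rho^a>0$ almost everywhere.

(A1.2) $G^\infty\subset Z$ is open and convex. For $m\in G^\infty$ the operator $A(m)$ is symmetric, and there are $\beta_1,\beta_2>0$ with
$$\langle A(m)v,v\rangle+\beta_1\|v\|_H^2\ge\beta_2\|v\|_V^2\qquad\forall\,v\in V,\ m\in G^\infty. \tag{2.2}$$

The state equation, which includes the traction-free boundary condition, is
$$E(u,m):=\rho u_{tt}+A(m)u=f,\qquad u(0)=0,\quad u_t(0)=0. \tag{2.3}$$
Write $(\partial_t^{-1}v)(t)=\int_0^tv(\tau)\,d\tau$. For $f\in L^1(I;V^*)$, a *solution* of (2.3) is a function $u\in L^2(I;V)\cap H^1(I;H)$ that satisfies the integrated equation
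$$u(0)=0,\qquad \rho u_t+A(m)\,\partial_t^{-1}u=\partial_t^{-1}f\quad\text{in }V^*,\text{ a.e. in }I. \tag{2.4}$$

REMARK 2.1. The second identity in (2.4) says that $(\rho u_t)_t+A(m)u=f$ and $(\rho u_t)(0)=0$. In [2] it is also assumed that $\rho V\subset V$. Multiplication by $\rho$ is then an isomorphism of $V$, by the closed graph theorem and the identity $\nabla(v/\rho)=(2\rho\nabla v-\nabla(\rho v))/\rho^2$. By duality it is an isomorphism of $V^*$, so (2.4) is equivalent to the variational formulation in [2].

We measure states in the energy space $X=C(\bar I;V)\cap C^1(\bar I;H)$, with
$$\|u\|_X=\max_{t\in\bar I}N(u;t),\qquad N(u;t)=\big(\|u(t)\|_V^2+\|u_t(t)\|_H^2\big)^{1/2}.$$
Sources are taken from
$$\mathcal F^q=\{f\in W^{q,1}(I;V^*):\ \partial_t^if(0)=0\ \text{ for }0\le i<q\}.$$
This space contains the class $F_0^q$ of [2], which consists of the functions in $H^q(I;V^*)$ that vanish near $t=0$.

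The symbol $D$ denotes the Fréchet derivative with respect to $m$. For $\mathbf s=(s_1,\dots,s_i)\in Z^i$, the tuple $\mathbf s_{-j}$ is obtained by deleting $s_j$.

Besides the rules of calculus, we use three textbook facts. For the statements on differentiation, see [3, Chapter VIII].

(F1) A coercive operator in $\mathcal L(V,V^*)$ is an isomorphism (Lax-Milgram). Inversion is a $C^\infty$ map on the open set of isomorphisms.

(F2) Polynomials with coefficients in $V^*$ are dense in $W^{q,1}(0,b;V^*)$ for finite $b$. Indeed, one approximates the $q$-th derivative in $L^1$ by the Weierstrass theorem and integrates $q$ times.

(F3) For a Banach space $Y$, let $C_b^r(G^\infty;Y)$ consist of the $C^r$ maps $v:G^\infty\to Y$ with finite norm $\max_{0\le i\le r}\sup_m\|D^iv(m)\|$. This space is complete, by the theorem on uniform limits of derivatives.

### 2.2. Existence, uniqueness and differentiability of solutions.

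We work on the half-line $(-\infty,T]$ and remove the lower-order term in (2.2) by an exponential factor. Set $\sigma=(\beta_1/\rho^a)^{1/2}$ and
$$L(m)w:=e^{-\sigma t}E(e^{\sigma t}w,m)=\rho w_{tt}+2\sigma\rho w_t+\big(A(m)+\sigma^2\rho\big)w .$$
By (2.2),
$$\langle (A(m)+\sigma^2\rho)v,v\rangle\ge\beta_2\|v\|_V^2\qquad\forall\,v\in V,\ m\in G^\infty. \tag{2.5}$$
The energy estimate is needed only for functions that are classically differentiable in time.

LEMMA 2.2. *Let $m\in G^\infty$ and $w\in C^3((-\infty,T];V)$. Suppose that $w$ and its first three derivatives are $O(e^t)$ in $V$ as $t\to-\infty$. Then, with $g=L(m)w$ and $c_0=4/\min\{\rho^a,\beta_2\}$,*
$$N(w;t)\le c_0\int_{-\infty}^t\|g_t(\tau)\|_{V^*}\,d\tau\qquad\forall\,t\le T. \tag{2.6}$$

*Proof.* Let $\mathcal E=(\rho w_t,w_t)_H+\langle(A(m)+\sigma^2\rho)w,w\rangle$. Since $A(m)$ is symmetric,
$$\mathcal E_t=2\langle g,w_t\rangle-4\sigma(\rho w_t,w_t)_H\le2\langle g,w_t\rangle .$$
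Fix $t$ and put $\bar N=\sup_{\theta\le t}N(w;\theta)<\infty$. The functions $\mathcal E$, $g$ and $w$ tend to zero at $-\infty$. For $\theta\le t$, (2.5) and an integration by parts therefore give
$$\begin{aligned}
\frac4{c_0}N(w;\theta)^2\le\mathcal E(\theta)&\le2\int_{-\infty}^\theta\langle g,w_t\rangle\,d\tau\\
&=2\int_{-\infty}^\theta\langle g_t(\tau),w(\theta)-w(\tau)\rangle\,d\tau\le4\bar N\int_{-\infty}^t\|g_t\|_{V^*}\,d\tau .
\end{aligned}$$
Take the supremum over $\theta\le t$ and divide by $\bar N$, the case $\bar N=0$ being trivial. ∎

An *exponential sum* is a function $g(t)=\sum_{p=1}^Pe^{pt}\varphi_p$ with $\varphi_p\in V^*$. For such $g$ and $m\in G^\infty$ we define
$$w_g(m)(t)=\sum_{p=1}^Pe^{pt}\big(A(m)+(p+\sigma)^2\rho\big)^{-1}\varphi_p . \tag{2.7}$$
By (2.1), (2.5) and (F1), the finitely many coefficients in (2.7) are $C^\infty$ functions of $m$ with values in $V$. Thus $w_g$ can be differentiated term by term in $m$ and $t$, and its restriction to $\bar I$ belongs to $C^\infty(G^\infty;X)$. Moreover, $w_g$ is linear in $g$, and
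$$L(m)w_g(m)=g,\qquad \partial_tw_g(m)=w_{g_t}(m). \tag{2.8}$$

LEMMA 2.3. *Let $g$ be an exponential sum, $m\in G^\infty$, $i\ge0$ and $\mathbf s\in Z^i$ with $\|s_j\|_Z\le1$ for all $j$. Then, with $c_i=c_0(c_0c_\Phi)^i$,*
$$N\big(D^iw_g(m)\mathbf s;t\big)\le c_i\int_{-\infty}^t(t-\tau)^i\,\|\partial_t^{i+1}g(\tau)\|_{V^*}\,d\tau\qquad\forall\,t\le T. \tag{2.9}$$

*Proof.* We use induction on $i$, for all $g$ simultaneously. The case $i=0$ is Lemma 2.2. For $i\ge1$, differentiate the first identity in (2.8) $i$ times with respect to $m$. Since $L(m)$ is affine in $m$, the product rule gives
$$L(m)\,D^iw_g(m)\mathbf s=-\sum_{j=1}^iA_\Delta(s_j)\,D^{i-1}w_g(m)\mathbf s_{-j}.$$
The function $D^iw_g(m)\mathbf s$ is an exponential sum with coefficients in $V$, so Lemma 2.2 applies to it. Using the second identity in (2.8) and then the induction hypothesis for $g_t$, we get
$$\begin{aligned}
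N\big(D^iw_g(m)\mathbf s;t\big)&\le c_0c_\Phi\sum_{j=1}^i\int_{-\infty}^t\big\|\big(D^{i-1}w_{g_t}(m)\mathbf s_{-j}\big)(\theta)\big\|_V\,d\theta\\
&\le c_i\int_{-\infty}^t\int_{-\infty}^\theta i\,(\theta-\tau)^{i-1}\|\partial_t^{i+1}g(\tau)\|_{V^*}\,d\tau\,d\theta .
\end{aligned}$$
Exchanging the two integrals gives (2.9). ∎

It remains to pass to general sources.

THEOREM 2.4. *Let Assumption 1 hold, $r\ge0$ and $f\in\mathcal F^{r+1}$. For every $m\in G^\infty$, equation (2.3) has a unique solution $u(m)$. The map $m\mapsto u(m)$ belongs to $C_b^r(G^\infty;X)$, and*
$$\|u\|_{C_b^r(G^\infty;X)}\le C\|f\|_{W^{r+1,1}(I;V^*)}, \tag{2.10}$$
*where $C$ depends only on $r,T,\rho^a,\beta_1,\beta_2,c_\Phi$. For $1\le i\le r$ and $\mathbf s\in Z^i$, the derivative $d^i=d^i(m,\mathbf s):=D^iu(m)\mathbf s$ is the unique solution of*
$$E(d^i,m)=-\sum_{j=1}^iA_\Delta(s_j)\,d^{i-1}(m,\mathbf s_{-j}),\qquad d^i(0)=0,\quad d^i_t(0)=0, \tag{2.11}$$
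*where $d^0=u(m)$.*

*Proof. Approximation of the source.* For $V^*$-valued functions on $(-\infty,T]$ put
$$\|h\|_*=\sum_{i=0}^{r+1}\int_{-\infty}^Te^{-t}\|\partial_t^ih(t)\|_{V^*}\,dt .$$
Since $(t-\tau)^i\le i!\,e^{T-\tau}$ for $\tau\le t\le T$, Lemma 2.3 shows that
$$\|w_h\|_{C_b^r(G^\infty;X)}\le C\|h\|_*\qquad\text{for every exponential sum }h. \tag{2.12}$$

Let $g=e^{-\sigma t}f$ on $\bar I$ and $g=0$ for $t<0$. The initial conditions in $\mathcal F^{r+1}$ ensure that $g\in W^{r+1,1}(-\infty,T;V^*)$. Hence $Q(y)=y^{-2}g(\log y)$, which vanishes for $0<y\le1$, lies in $W^{r+1,1}(0,e^T;V^*)$. By (F2), there are polynomials $Q_\nu\to Q$ in this space. The functions $g_\nu(t)=e^{2t}Q_\nu(e^t)$ are exponential sums, and the substitution $y=e^t$ gives
$$\|g-g_\nu\|_*=\sum_{i=0}^{r+1}\int_0^{e^T}\big\|(2+y\partial_y)^i(Q-Q_\nu)\big\|_{V^*}\,dy\longrightarrow0 .$$

*Passage to the limit.* Multiplication by $e^{\sigma t}$ is bounded on $X$. By (2.12) and linearity, $u_\nu=e^{\sigma t}w_{g_\nu}$ is therefore a Cauchy sequence in $C_b^r(G^\infty;X)$. By (F3) it has a limit $u$ in that space. This limit satisfies (2.10), because $\|g\|_*\le C\|f\|_{W^{r+1,1}(I;V^*)}$.

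Fix $m\in G^\infty$. Since $g$ vanishes for $t<0$, (2.6) gives
$$N(w_{g_\nu}(m);0)\le c_0\|g_\nu-g\|_*\longrightarrow0 .$$
Thus $u(m)$ and its time derivative vanish at $t=0$. By (2.8), we have $E(u_\nu(m),m)=e^{\sigma t}g_\nu$, and the right-hand side tends to $f$ in $L^1(I;V^*)$. Integrating over $(0,t)$ and letting $\nu\to\infty$ yields (2.4).

*Equations for the derivatives.* The left-hand sides in (2.4) are bounded linear functions of $u\in X$, with values in $V$ and $C(\bar I;V^*)$, and they are continuous and affine in $m$. We already know that $m\mapsto u(m)$ is of class $C^r$. Hence we may differentiate (2.4) $i$ times by the product rule. The result is the integrated form of (2.11).

*Uniqueness.* Let $v$ solve (2.4) with $f=0$, and extend $z=\partial_t^{-4}v$ by zero to $t<0$. Then $z\in C^3((-\infty,T];V)$, and three integrations of (2.4) give $E(z,m)=0$. Lemma 2.2, applied to $e^{-\sigma t}z$, shows that $z=0$. Hence $v=0$. By linearity, this proves uniqueness for both (2.3) and (2.11). ∎

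The theorem of Boehm and Ulbrich is a special case.

COROLLARY 2.5 ([2, Theorem 2.14]). *Let Assumption 1 hold, $k\ge1$ and $f\in F_0^{k+2}$. Then $u:G^\infty\to C(\bar I;V)\cap C^1(\bar I;H)$ has Fréchet derivatives up to order $k$, given by (2.11), and $u,Du,\dots,D^ku$ are Lipschitz continuous on $G^\infty$.*

*Proof.* Apply Theorem 2.4 with $r=k+1$. For $i\le k$, the derivative of $D^iu$ is bounded on the convex set $G^\infty$. Hence $D^iu$ is Lipschitz continuous by the mean value inequality. ∎

Other norms in time need no new estimate. Write $u_f$ for the solution with source $f$. Integrating (2.4) shows that
$$u_{\partial_t^{-1}f}=\partial_t^{-1}u_f,\qquad\text{and hence}\qquad u_f=\partial_t\,u_{\partial_t^{-1}f},\qquad f\in\mathcal F^1. \tag{2.13}$$
If $f$ is only in $\mathcal F^0=L^1(I;V^*)$, we take the second formula as the definition of the very weak solution $u_f$.

COROLLARY 2.6. *Let Assumption 1 hold and $r,l\ge0$.*

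1. *If $f\in\mathcal F^{r+l+1}$, then $u_f\in C_b^r\big(G^\infty;C^l(\bar I;V)\cap C^{l+1}(\bar I;H)\big)$.*
2. *If $f\in\mathcal F^{r+l}$, then $u_f\in C_b^r\big(G^\infty;C^l(\bar I;H)\big)$.*

*Proof.* In the first case, $\partial_t^lf\in\mathcal F^{r+1}$ and $u_f=\partial_t^{-l}u_{\partial_t^lf}$ by (2.13). The operator $\partial_t^{-l}$ maps $X$ boundedly into the stated space, so Theorem 2.4 applies. In the second case, apply the first assertion to $\partial_t^{-1}f$ and differentiate once in time. ∎

For $f\in F_0^{k+l+2}$, the choices $r=k+1$ and $r=k+2$ give the two assertions of [2, Corollary 2.15], again by the mean value inequality.

## 3. Consequences for the seismic inverse problem.

We now apply these results to the optimization problem of [2]. Consider sources $f_1,\dots,f_{n_s}$ and misfit functionals $J_1,\dots,J_{n_s}\ge0$. The constraints are described by a constant matrix $S\in\mathbb R^{n_c\times n}$ and bounds $\psi^a,\psi^b\in L^\infty(\Omega)^{n_c}$:
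$$M_{\rm ad}^\infty=\{m\in Z:\ \psi^a\le Sm\le\psi^b\}.$$

ASSUMPTION 2.

(A2.1) $M$ is a Hilbert space that is compactly embedded in $Z$, and $0\in M_{\rm ad}^\infty\subset G^\infty$.

(A2.2) There are $r,l\ge0$ such that, for each $i$, either $f_i\in\mathcal F^{r+l+1}$ and $J_i$ is of class $C^r$ on $C^l(\bar I;V)$, or $f_i\in\mathcal F^{r+l}$ and $J_i$ is of class $C^r$ on $C^l(\bar I;H)$.

Let $G=M\cap G^\infty$, $M_{\rm ad}=M\cap M_{\rm ad}^\infty$ and $\alpha>0$. The inverse problem is to minimize
$$j(m)=\sum_{i=1}^{n_s}J_i(u_{f_i}(m))+\frac\alpha2\|m\|_M^2$$
over $M_{\rm ad}$. Its Moreau-Yosida regularization is to minimize $j_\gamma=j+\gamma\phi$ over $G$, where
$$\phi(m)=\tfrac12\big\|[Sm-\psi^b]^+\big\|_{L^2}^2+\tfrac12\big\|[\psi^a-Sm]^+\big\|_{L^2}^2 .$$
By Corollary 2.6 and the chain rule, the misfit term is of class $C^r$ on $G^\infty$. Hence $j$ is of class $C^r$ on $G$. This step uses only the continuity of the embedding $M\hookrightarrow Z$, and it contains [2, Theorem 3.3].

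The classical compactness argument for penalty methods now gives [2, Theorems 3.2 and 3.8].

THEOREM 3.1. *Let Assumptions 1 and 2 hold, where $r=0$ suffices. There is $\gamma_0\ge0$ such that $j_\gamma$ has a minimizer $m_\gamma$ over $G$ for every $\gamma>\gamma_0$. These minimizers are bounded in $M$, and each of their weak limit points as $\gamma\to\infty$ minimizes $j$ over $M_{\rm ad}$. In particular, the inverse problem has a solution.*

*Proof.* The ball $B=\{m\in M:\frac\alpha2\|m\|_M^2\le j(0)\}$ is weakly sequentially compact in $M$, and hence compact in $Z$. The function $\phi$ is continuous on $Z$ and vanishes exactly on $M^\infty_{\rm ad}$. It therefore exceeds some $\delta>0$ on the compact set $B\setminus G^\infty$. Consequently,
$$K=\{m\in B:\ \phi(m)\le\delta\}$$
is a weakly sequentially compact subset of $G$ that contains $0$. Weak convergence in $M$ implies convergence in $Z$, so $j$ and $j_\gamma$ are weakly sequentially lower semicontinuous on $K$.

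Let $\gamma>\gamma_0:=j(0)/\delta$. On $G\setminus K$ we have $j_\gamma>j(0)=j_\gamma(0)$. Thus $j_\gamma$ attains its minimum over $G$, and all minimizers lie in $K$. They satisfy
$$j(m_\gamma)+\gamma\phi(m_\gamma)\le j(m)\qquad\forall\,m\in M_{\rm ad}. \tag{3.1}$$
Taking $m=0$ shows that $\phi(m_\gamma)\to0$, so every weak limit point $m^*$ belongs to $M_{\rm ad}$. Lower semicontinuity and (3.1) give $j(m^*)\le j(m)$ for all $m\in M_{\rm ad}$. ∎

## 4. Conclusion.

Under Assumption 1, the differentiability theorem of [2] follows from an energy estimate for smooth functions, one induction for the explicit solutions (2.7), and polynomial approximation. The same argument constructs the state, allows a merely measurable density, and gives one more continuous derivative than is stated in [2]. It relies on the coefficients being constant in time and on the system being initially at rest. The rates for the constraint violation and the numerical method in [2] are separate matters and have not been revisited here.
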